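# A Sharp Accuracy Threshold for Decentralized Bilevel Optimization with Lower-Level Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

In many multi-agent learning problems, each agent minimizes its own nonconvex objective while all agents share the solution of one strongly convex lower-level problem. We determine how close to stationarity all agents can be brought at once. For $n$ agents and a shared variable of dimension $p$, the answer in squared gradient norm is $\Theta(\sqrt{\min\{p,n\}}/n)$, for every $n\ge2$ and every $p$. Above this threshold, a decentralized stochastic first-order algorithm succeeds with a number of oracle calls independent of the dimension $d$ of the private variables. Below it, a solution need not exist, and even when an exact solution exists, reaching the required accuracy can take a number of calls exponential in $d$. For a scalar shared variable and $T$ samples per agent, we obtain the minimax rates $\widetilde\Theta(T^{-1/2})+\Theta(n^{-1})$ for the worst agent and $\widetilde\Theta(T^{-1/2})+\Theta(n^{-3/2})$ for the average agent.

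## 1 Introduction

This paper studies decentralized bilevel optimization (DBO) with consensus at the lower level only. Each of $n$ agents on a connected graph faces the problem

$$\min_{x_i\in\mathbb R^d}\ F_i(\mathbf x)\triangleq f_i(x_i,y^*(\mathbf x)),\qquad i\in[n], \tag{1a}$$

$$\text{s.t.}\quad y^*(\mathbf x)=\arg\min_{y\in\mathbb R^p}\frac1n\sum_{j=1}^n g_j(x_j,y), \tag{1b}$$

where $\mathbf x=(x_1,\dots,x_n)$ collects the private upper-level (UL) variables and $y$ is the shared lower-level (LL) variable. Agent $i$ has access only to $f_i$, which may be nonconvex, and to $g_i$, which is strongly convex in $y$. Several LL tasks are covered by stacking their variables.

**Applications of Lower-Level Consensus.** Lu et al. [1, problem (8)] proposed (1) as a model of multi-agent actor-critic learning with private actors and a shared critic. The choice $g_j=\frac12\|y-B_jx_j\|^2$ gives smooth aggregative games, which model congestion and demand management [9]. In both settings one wants a profile at which every agent is nearly stationary for its own objective.

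**Related Theoretical Works.** When the agents share one UL variable and one objective, that objective is a Lyapunov function and the error can be driven to zero [2, 3]. Problem (1) is a game, and its stationary profiles are known as quasi-Nash equilibria [4]. Recent methods for computing them assume a potential or another structural condition on the joint gradient field [5, 6]. Without such a condition, [1, Corollary 1] states the rate $\mathcal O(n/\sqrt T)$ for every agent. Remark 2 explains why this rate cannot hold.

The closest positive results use the convexifying effect of large populations, which goes back to Shapley, Folkman and Starr [7]. Kearns and Mansour [8] treat binary actions by searching over a scalar aggregate and switching agents one at a time. Liu, Oudjane and Wan [9] prove that nonconvex aggregative games with compact action sets and Lipschitz dependence on the aggregate have equilibria with cost gap $\mathcal O(\sqrt p/n)$. Their argument uses global best responses. Our algorithm adapts these ideas to unbounded domains and local stochastic information.

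On the negative side, discreteness can rule out approximate pure equilibria of finite games [10]. In smooth coercive problems, Brouwer's theorem restores exact solutions, so the obstruction must be computational. Exponential lower bounds based on hidden paths originate in [11], and we borrow the blockwise routing of paths from [12]. Such bounds were recently proved for min-max optimization [13] and performative prediction [14]. Those constructions use high-dimensional interaction and do not relate the attainable accuracy to the number of agents.

Table 1: Comparison with the closest prior work.

| Work | Setting | Extra structure | Guarantee |
|---|---|---|---|
| [2, 3] | UL and LL consensus | common objective | vanishing error |
| [5, 6] | nonconvex games | potential or growth conditions | vanishing error |
| [1, Cor. 1] | problem (1) | equal LL Hessians | $\mathcal O(n/\sqrt T)$ claimed |
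| [9] | aggregative games | compact action sets | existence, cost gap $\mathcal O(\sqrt p/n)$ |
| **This work** | problem (1) | A1–A5 only | threshold $\Theta(\sqrt{\min\{p,n\}}/n)$ |

**Main Contributions of This Work.** Throughout, let

$$q\triangleq\min\{p,n\},\qquad \epsilon_\star\triangleq\sqrt q/n .$$

► We give a decentralized algorithm that reaches accuracy $\mathcal O(\epsilon_\star)$ at every agent, with oracle complexity independent of $d$. It needs no potential, monotonicity, similarity between agents or Hessian information.

► We show that $\epsilon_\star$ is optimal up to a constant for all $n$ and $p$, both for existence and for oracle complexity. The lower bounds use a quadratic LL problem, and for $p=1$ all agents are identical.

► For $p=1$, we determine the minimax rates jointly in $n$ and $T$, up to one logarithm in the sampling term.

All proofs are in the supplement.

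## 2 Decentralized Bilevel Optimization Framework

**Problem formulation.** Let $\gamma_i(\mathbf x)\triangleq\|\nabla_{x_i}F_i(\mathbf x)\|$. We call $\mathbf x$ an *$\epsilon$-KKT point* if $\max_i\gamma_i(\mathbf x)^2\le\epsilon$. With $G(\mathbf x,y)\triangleq\frac1n\sum_j\nabla_yg_j(x_j,y)$, implicit differentiation of $G(\mathbf x,y^*(\mathbf x))=0$ gives

$$\nabla_{x_i}F_i=\nabla_xf_i-\frac1n\,\nabla^2_{xy}g_i\,[\nabla_yG]^{-1}\nabla_yf_i\qquad\text{at }y=y^*(\mathbf x). \tag{2}$$

The second term is $\mathcal O(1/n)$. It therefore suffices to make $G$ and all the partial gradients $\nabla_xf_i$ small at a common $y$.

**Algorithm Design.** For fixed $y$, an agent can reach gradient norm $\mathcal O(\delta)$ by moving a distance $\mathcal O(1/\delta)$. Its response may jump as $y$ varies, but one jump changes $G$ by only $\mathcal O(1/(n\delta))$. We find a zero of the convexified responses and round it, which leaves a residual $\mathcal O(\sqrt q/(n\delta))$. This residual is of order $\delta$ when $\delta^2\asymp\epsilon_\star$. We call the method *Probe-And-Round* (PAR).

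---

**Algorithm 1** PAR with tolerance $\delta$

**Probe**$(y)$. In parallel, each agent $i$ starts from $x=0$ and does the following.

1. Estimate $\nabla_xf_i(x,y)$ to accuracy $\delta$, obtaining $\hat g$.
2. If $\|\hat g\|>3\delta$, set $x\leftarrow x-\frac\delta L\hat g/\|\hat g\|$ and return to step 1.
3. Store $x_i(y)=x$. Report an estimate $\hat G_i(y)$ of $\nabla_yg_i(x,y)$ with accuracy $\delta$.

The network then computes $\hat G(y)=\frac1n\sum_i\hat G_i(y)$.

**Search.** Find probed points $y^0,\dots,y^p$, pairwise within distance $\delta$, with $0\in\operatorname{conv}\{\hat G(y^\ell)\}$. Use bisection if $p=1$ and a simplicial grid otherwise (Section B).

**Round.** Choose indices $\ell_i$ by Lemma 3. Agent $i$ outputs $x_i(y^{\ell_i})$.

---

**Implementation of PAR.** Probe points and averages travel along a spanning tree. For the rounding step, the root collects $p+1$ reports from each agent. No UL variable is transmitted. Each descent is capped at $L\Delta/\delta^2$ steps, with $L$ and $\Delta$ as in Section 3.1, and the output is $\mathbf x=0$ if the search fails.

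## 3 Theoretical Convergence Results

### 3.1 Assumptions

Fix constants $L\ge2\mu>0$ and $\Delta,\sigma>0$. The symbols $c,C>0$ and the $\mathcal O$-notation depend only on these constants.

- **A1.** (Smoothness) $\nabla f_i$ and $\nabla g_i$ are $L$-Lipschitz, $g_i\in C^2$, $\|\nabla_yf_i\|\le L$, and $\|\nabla_yg_i(0,0)\|\le L$.
- **A2.** (Connectivity) The communication graph is connected.
- **A3.** (Oracle) A call by agent $i$ at $(x,y)$ returns fresh unbiased estimates of $\nabla f_i$ and $\nabla g_i$, each with variance at most $\sigma^2$.
- **A4.** (Initial gap) $f_i(0,y)-\inf_xf_i(x,y)\le\Delta$ for every $y$.
- **A5.** (Strong convexity) $g_i(x,\cdot)$ is $\mu$-strongly convex.

A4 holds for bounded losses. It replaces the lower boundedness assumed in [1], which is too weak for any nontrivial guarantee. Indeed, take $f_i=\sqrt{1+(x_i-y-1)^2}$ and $y^*=\frac1n\sum_jx_j$. Some agent always has $x_i\le y^*$, and hence $\gamma_i\ge(1-1/n)/\sqrt2$.

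### 3.2 Convergence Rates and Matching Lower Bounds

**Theorem 1.** *(Above the threshold) Suppose that A1–A5 hold, $C\epsilon_\star\le\epsilon\le1/2$ and $\zeta\in(0,1)$. With $\delta=c\sqrt\epsilon$, PAR returns an $\epsilon$-KKT point with probability at least $1-\zeta$. It uses $N$ probes and*

$$\mathcal O\Big(\frac{N}{\epsilon^{2}}\log\frac{nN}{\epsilon\zeta}\Big)$$

*calls per agent, where $N=\mathcal O(\log(1/\epsilon))$ if $p=1$ and $N\le(C/\epsilon)^p$ in general.*

**Theorem 2.** *(Below the threshold) Let $n\ge2$ and $p\ge1$.*

*(a) For every $d\ge q+3$, some instance satisfying A1–A5 has no $c\epsilon_\star$-KKT point.*

*(b) Let $r=\lfloor(d-q-3)/4\rfloor\ge5$. There is a distribution over instances satisfying A1–A5, each having an exact KKT point with $\max_i\|x_i\|\le C\epsilon_\star^{-1/2}$, such that every randomized algorithm making at most $\epsilon_\star^{-r/2}$ calls in total finds a $c\epsilon_\star$-KKT point with probability at most $1/4$.*

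*In both parts, the $f_i$ are Lipschitz and bounded below, and all $g_i$ are the same quadratic. For $p=1$, all $f_i$ are also the same.*

*Remark 1.* Part (b) holds even with unrestricted communication and exact values and derivatives of every available order. For $p=1$, a constant-factor change in the target accuracy therefore raises the oracle complexity from a polynomial in $n$ to $n^{\Omega(d)}$.

*Remark 2.* The instance in part (a) satisfies the hypotheses of [1, Corollary 1], including the condition on LL Hessians. Summing that corollary over the agents would give $\epsilon$-KKT points for every $\epsilon>0$, so it cannot hold. Here we read its gradient as the true derivative (2). The corresponding formula in [1, Lemma 1] omits the factor $1/n$.

*Remark 3.* Exponential dependence on $p$ in Theorem 1 is to be expected. Lemma 6 encodes general Lipschitz fixed-point problems in $\mathbb R^p$ as instances of (1), and those problems require exponentially many queries [11, 12].

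For $p=1$, let $\mathcal E_{\max}(n,T)$ be the minimax value of $\mathbb E\max_i\gamma_i^2$. The infimum is over algorithms making at most $T$ calls per agent, and the supremum is over all instances satisfying A1–A5, in all dimensions $d$. Define $\mathcal E_{\rm avg}(n,T)$ likewise with $\mathbb E\frac1n\sum_i\gamma_i^2$.

**Corollary 1.** *(Minimax rates for a scalar LL variable) For all $n,T\ge2$,*

$$c\Big(\frac1{\sqrt T}+\frac1n\Big)\le\mathcal E_{\max}\le C\Big(\frac{\log(nT)}{\sqrt T}+\frac1n\Big),$$

$$c\Big(\frac1{\sqrt T}+\frac1{n^{3/2}}\Big)\le\mathcal E_{\rm avg}\le C\Big(\frac{\log(nT)}{\sqrt T}+\frac1{n^{3/2}}\Big).$$

## 4 Concluding Remark

When only the lower level is shared, the number of agents determines which accuracies are attainable. The threshold is $\Theta(1/n)$ for a shared variable of fixed dimension and rises to $\Theta(1/\sqrt n)$ once $p\ge n$. Any guarantee below it must use structure beyond A1–A5. The optimal dependence on $T$ for $p\ge2$ remains open.

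# Supplementary Material

## A Preliminaries

The proofs use five known facts.

**F1. Robust estimation [15].** Under A3, a gradient can be estimated to accuracy $\delta\le1$, with failure probability $\zeta'$, from $\mathcal O(\delta^{-2}\log(2/\zeta'))$ calls. Form $\mathcal O(\log(2/\zeta'))$ independent averages, each within $\delta/3$ of the gradient with probability at least $3/4$. Return one that lies within $2\delta/3$ of more than half of them.

**F2. Brouwer's theorem.** A continuous vector field on a product of closed balls has a zero if each block points strictly outward whenever that block lies on its boundary sphere.

**F3. Kashin's theorem [16].** There is a universal $c_1>0$ such that, for every $k$, some linear isometry $Q:\mathbb R^k\to\mathbb R^{2k}$ satisfies $\|Qa\|_1\ge c_1\sqrt k\,\|a\|$ for all $a$.

**F4. Lasry–Lions regularization [17].** If $\varphi$ is $\Lambda$-Lipschitz on a Euclidean space, then

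$$\mathsf R\varphi(x)\triangleq\sup_{x'}\inf_{x''}\big[\varphi(x'')+\tfrac14\|x''-x'\|^2-\tfrac12\|x'-x\|^2\big]$$

has a $1$-Lipschitz gradient, and $|\mathsf R\varphi-\varphi|\le\Lambda^2$.

The extrema can be restricted to $\|x''-x'\|\le4\Lambda$ and $\|x'-x\|\le2\Lambda$, so $\varphi$ need not be bounded. Moreover, $\mathsf R$ is monotone and commutes with translations and with adding constants. Hence an inequality $\varphi(\cdot+v)\ge\varphi+a$ that holds within distance $6\Lambda$ of $x$ implies $\mathsf R\varphi(x+v)\ge\mathsf R\varphi(x)+a$. In particular, $\mathsf R$ preserves Lipschitz bounds in each block of variables.

**F5. Single-level lower bound [18, Theorem 3].** For every $T$, there is a distribution over $L$-smooth functions $\varphi$ with $\varphi(0)-\inf\varphi\le\Delta$, equipped with an oracle as in A3, on which the output of every randomized $T$-call algorithm satisfies $\mathbb E\|\nabla\varphi\|\ge cT^{-1/4}$.

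**Lemma 1.** *Under A1 and A5, for all $\mathbf x$ and $y$,*

$$\gamma_i(\mathbf x)\le\|\nabla_xf_i(x_i,y)\|+\frac L\mu\|G(\mathbf x,y)\|+\frac{L^2}{\mu n}.$$

*Proof.* Strong convexity gives $\|y-y^*(\mathbf x)\|\le\|G(\mathbf x,y)\|/\mu$. Apply this and A1 to (2). ∎

**Lemma 2.** *Suppose the descent in Probe$(y)$ starts at a point with $f_i(x,y)\le f_i(0,y)$ and all its estimates are accurate. Then it stops within $L\Delta/\delta^2$ steps, moves a distance at most $\Delta/\delta$, and ends with $\|\nabla_xf_i\|\le4\delta$.*

*Proof.* Whenever a step is taken, $\langle\nabla_xf_i,\hat g/\|\hat g\|\rangle\ge2\delta$. The step has length $\delta/L$, so it decreases $f_i$ by at least $2\delta^2/L-\delta^2/(2L)\ge\delta^2/L$. Now use A4 and the stopping rule. ∎

**Lemma 3.** *(Shapley–Folkman–Starr rounding [7]) For each $i\in[n]$, let $G_{i0},\dots,G_{ip}\in\mathbb R^p$ lie in a ball of radius $\rho$. If $0\in\operatorname{conv}\{\sum_iG_{i\ell}\}_\ell$, then some indices $\ell_i$ satisfy $\|\sum_iG_{i\ell_i}\|\le\sqrt q\,\rho$.*

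*Proof.* The polytope

$$\Big\{\omega\ge0:\ \sum_\ell\omega_{i\ell}=1\ \ \forall i,\quad\sum_{i,\ell}\omega_{i\ell}G_{i\ell}=0\Big\}$$

is nonempty. A vertex has at most $n+p$ nonzero entries, so at most $q$ of its rows are fractional. Draw each $\ell_i$ independently from row $i$. The resulting sum has mean zero and second moment at most $q\rho^2$. The method of conditional expectations gives a deterministic choice. ∎

## B Convergence Analysis: Proof of Theorem 1

Let $\delta\le1$, and assume for now that all estimates are accurate. Put

$$\rho=L\Delta/\delta+(1+L)\delta,\qquad Y=(L+\rho+1)/\mu .$$

Both are $\mathcal O(1/\delta)$. By Lemma 2,

$$\|\hat G_i(y')-\nabla_yg_i(0,y)\|\le\rho\qquad\text{whenever }\|y'-y\|\le\delta. \tag{3}$$

If also $\|y\|=Y$, then A1 and A5 give

$$\langle\hat G(y'),y\rangle\ge\mu Y^2-(L+\rho)Y>0. \tag{4}$$

**Search.** For $p=1$, (4) gives $\hat G(-Y)<0<\hat G(Y)$. Bisection finds $y^0,y^1$ within distance $\delta$, with $\hat G(y^0)\le0\le\hat G(y^1)$, in $\mathcal O(\log(2/\delta))$ probes.

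For general $p$, triangulate the cubes of the lattice $(\delta/\sqrt p)\mathbb Z^p$ without adding vertices, so that simplices have diameter at most $\delta$. Probe all lattice points of norm at most $Y+\delta$. A ball of radius $R$ has volume at most $(5R/\sqrt p)^p$, so there are at most $(5(Y+2\delta)/\delta)^p\le(C/\delta^2)^p$ such points. By (4) and F2, the piecewise linear interpolant of $\hat G$ vanishes somewhere in the ball of radius $Y$. Let $y^0,\dots,y^p$ be the vertices of a simplex containing this zero.

**Rounding.** By (3), Lemma 3 applies to the vectors $\hat G_i(y^\ell)$. The output therefore satisfies

$$\|G(\mathbf x,y^0)\|\le\frac{\sqrt q\,\rho}{n}+(1+L)\delta,\qquad\|\nabla_xf_i(x_i,y^0)\|\le(4+L)\delta .$$

Lemma 1 gives $\gamma_i\le C_1(\delta+\epsilon_\star/\delta)$ for a constant $C_1\ge1$. Choose $\delta=\sqrt\epsilon/(2C_1)$. If $\epsilon\ge4C_1^2\epsilon_\star$, then $\gamma_i\le\sqrt\epsilon$ for all $i$.

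**Sampling.** Each agent makes $\mathcal O(N/\delta^2)$ estimates. Apply F1 to each, conditionally on the past, and take a union bound over all $\mathcal O(nN/\delta^2)$ estimates. ∎

## C Lower Bound Analysis

Each agent will contain a smooth switch whose stationary points have output $\pm1$, except at one hidden location. The switch shifts the agent's contribution to $y$ by $\pm W$. A parity condition prevents these shifts from cancelling, so simultaneous stationarity forces some agent to the hidden location.

### C.1 A Switch with Hidden Intermediate States

A *track* in $\mathbb R^m$ is a finite or infinite directed graph, without loops or isolated vertices, such that:

- its vertices are points at mutual distance at least $5$, and its edges have length at most $10$;
- all in-degrees and out-degrees are at most one;
- the origin is a vertex with in-degree zero.

An *end* is a vertex other than the origin with exactly one incident edge.

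Write $z=(u,s)$, with $u=(u^1,u^2)\in\mathbb R^m\times\mathbb R^m$ and $s\in\mathbb R$. Let $z_0=(0,1)$ and $H(z)=\sqrt{1+\|z\|^2}$.

**Lemma 4.** *For every track, there are smooth functions $\Phi(z,t)$ and $A(z,t)$, $t\in\mathbb R$, with the following properties.*

*(a) $|A|\le1$. The function $\Phi-\frac1{10}H(z-z_0)$ and the first and second derivatives of $\Phi$ and $A$ are bounded by a universal constant $C_0\ge1$.*

*(b) $A=1$ for $t\le-4$, and $A=-1$ for $t\ge4$.*

*(c) Near $(z,t)$, both functions are determined by the vertices within distance $2$ of $u^1$ or $u^2$ and their incident edges. If all vertices have norm at most $R$ and $\|z-z_0\|\ge2R+5$, then $\nabla_zA=0$ and $\nabla_z\Phi=\frac1{10}\nabla H(z-z_0)$.*

*(d) If $\|\nabla_z\Phi(z,t)\|\le1/200$ and $|A(z,t)|<1$, then an end lies within distance $2$ of $u^1$.*

*Proof.* **Construction.** Fix a smooth nondecreasing $S$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Put $\alpha(t)=1-2S(|t|-1)$, and start from the standard birth–death family

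$$\psi(u,s,t)=\tfrac12\|u\|^2+\tfrac13s^3-\alpha(t)s,\qquad\nabla_z\psi=(u,\ s^2-\alpha(t)).$$

Define

$$\Psi=S(2-\|u\|^2)\,S(3-s^2)\,\psi,\qquad B=S(2-8\|\nabla_z\psi\|^2).$$

Both vanish if $\|u\|\ge\sqrt2$ or $|s|\ge\sqrt3$, and both are independent of $t$ on $[-1,1]$. We record three further facts.

1. If $B>0$, then $\|u\|<1/2$ and $|s^2-\alpha|<1/2$, so $\Psi=\psi$ nearby. If also $|t|\le1$, then $|s|>0.7$.
2. If $B<1$, then $\|\nabla_z\psi\|>1/3$.
3. If $|t|\ge2$, then $B=0$.

For an edge $e=(v,v')$, define the moving center

$$U_e(t)=\big(v+S(t)(v'-v),\ v+S(t+1)(v'-v)\big).$$

It equals $(v,v)$ for $t\le-1$ and $(v',v')$ for $t\ge1$. Let $t_e=\max\{t,0\}$ for the edge leaving the origin, and $t_e=t$ for all other edges. With $\theta(s)=S(s+\frac12)$ and $\Xi\in\{\Psi,B\}$, set

$$\widehat\Xi(z,t)=(1-\theta(s))\sum_{v\ne0}\Xi(u-(v,v),s,t)+\theta(s)\sum_e\Xi(u-U_e(t),s,t_e).$$

This is smooth, because $\Xi$ is constant in its last argument near $0$. Finally, let

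$$\Phi=S(t+3)\widehat\Psi+\tfrac1{10}H(z-z_0),\qquad A=1-2S(t+4)(1-\widehat B).$$

**Parts (a)–(c).** The first block of $U_e(t)$ is the tail of $e$ when $t\le0$, and the second block is the head of $e$ when $t\ge0$. Distinct edges have distinct tails and distinct heads, so their centers always stay at distance at least $5$. Hence each of the two sums has locally at most one nonzero term, and $0\le\widehat B\le1$. Since edges have length at most $10$, (a) follows. Part (b) follows from the definition of $A$ and fact 3. Part (c) follows from the supports of $\Psi$ and $B$.

**Part (d).** Suppose $|A|<1$ and no end lies within distance $2$ of $u^1$. Then $t<2$ and $\widehat B<1$. If $t\ge-3$, then also $\widehat B>0$. We show that $\|\nabla_z\Phi\|>1/200$.

*Case $|t|<2$.* We claim that near $z$, at this fixed $t$,

$$\widehat B=B(u-\bar u,s,t'),\qquad\widehat\Psi=\psi(u-\bar u,s,t') \tag{5}$$

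for one center $\bar u$ and one value $t'$. Fact 2 then gives $\|\nabla_z\Phi\|>\frac13-\frac1{10}$.

If $|t|\le1$, fact 1 gives $|s|>0.7$. Thus $\theta$ is locally $0$ or $1$, which proves (5).

If $1<|t|<2$, then $\|u-(v,v)\|<1/2$ for some vertex $v$, which is not an end. When $v\ne0$, it has one incoming and one outgoing edge. Both sums then contain the same term centered at $(v,v)$, and their weights add to one. When $v=0$, the only term is that of the edge leaving the origin. In that case $t<-1$ and $t_e=0$, and $\widehat B>0$ forces $s>0.7$. Either way, (5) holds.

*Case $t\le-2$.* Here $\widehat B=\theta(s)B(u,s,0)$, which equals $1$ when $\|z-z_0\|\le1/10$. Hence $\|z-z_0\|>1/10$, and $\frac1{10}\nabla H(z-z_0)$ has component at least $1/110$ along $z-z_0$. For $t\le-3$, this is the whole gradient. For $-3<t\le-2$, positivity of $\widehat B$ gives $s>0.7$ and $\widehat\Psi=\psi(u,s,0)$ nearby. Therefore

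$$\langle\nabla_z\widehat\Psi,z-z_0\rangle=\|u\|^2+(s-1)^2(s+1)\ge0,$$

and again $\|\nabla_z\Phi\|\ge1/110$. ∎

From now on, $\kappa\triangleq1/(1000C_0)$.

### C.2 Folding the Control Signals

To obtain the factor $\sqrt q$, we operate $k\asymp q$ groups of switches, each with its own control signal $t_j\in[-4,4]$. Storing these signals as coordinates of $y$ would require $\|y\|\asymp\sqrt k$. In our construction, that would violate A4 once $k\gg n^{2/3}$. The next lemma stores them within radius $\mathcal O(k^{1/4})$.

**Lemma 5.** *Let $k\ge1$, with $p'=1$ if $k=1$ and $p'=5k$ otherwise. There are a $\frac53$-Lipschitz map $\Pi:\mathbb R^{p'}\to\mathbb R^{p'}$ with $\|\Pi\|\le Ck^{1/4}$, and functions $t_1,\dots,t_k$ with $1$-Lipschitz gradients of norm at most $\kappa^2$, such that the following holds. If the last $p'-k$ coordinates of $y-\Pi(y)$ have norm at most $k^{-1/4}$, then for every $j\le k$,*

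$$(y-\Pi(y))_j>0\ \Rightarrow\ t_j(y)\ge4,\qquad(y-\Pi(y))_j<0\ \Rightarrow\ t_j(y)\le-4. \tag{6}$$

*Proof.* It suffices to obtain $\|\nabla t_j\|\le1$, since we may then pass to $\kappa^{-2}\Pi(\kappa^2y)$ and $t_j(\kappa^2y)$.

For $k=1$, take $t_1(y)=y$. Let $\Pi$ be a fixed bounded smooth function with $0\le\Pi'\le1$, bounded $\Pi''$, and $\Pi(y)=y$ on $[-4,4]$.

For $k\ge2$, write $y=(a,\xi)\in\mathbb R^k\times\mathbb C^{2k}$. Put $K=k^{1/4}$ and $b=40/c_1$. With $Q$ from F3, define

$$\phi(a)=\frac bK\Big(\exp\big(\mathrm iK^2(Qa)_l/b\big)\Big)_{l=1}^{2k}.$$

This map is $K$-Lipschitz, and $\|\phi(a)\|=\sqrt2\,bK$. Let $D=\|a-a'\|$. Using $\|\cdot\|\ge\|\cdot\|_1/\sqrt{2k}$, the bound $|e^{\mathrm ix}-1|\ge|x|-x^2$, and F3, we get

$$\|\phi(a)-\phi(a')\|\ge\frac{KD}{\sqrt2}\Big(c_1-\frac Db\Big). \tag{7}$$

Consider the sets

$$Z_j^\pm=\{(a,\xi):\ \pm a_j\ge b/K,\ \ \|\xi-\phi(a)\|\le1\}.$$

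For $(a,\xi)\in Z_j^+$ and $(a',\xi')\in Z_j^-$, we have $D\ge2b/K$. Either $D>20$, or (7) gives $\|\xi-\xi'\|\ge40/\sqrt2-2>20$. Thus the two sets are at distance at least $20$. By F4, the function

$$t_j=\mathsf R\big(\min\{\operatorname{dist}(\cdot,Z_j^-),10\}-5\big)$$

has the required derivative bounds and satisfies $\pm t_j\ge4$ on $Z_j^\pm$.

Let $P_1$ be the projection onto $[-b/K,b/K]^k$, and let $P_2$ be the projection onto the ball of radius $\sqrt2\,bK$. Define

$$\Pi(a,\xi)=\Big(P_1a,\ \big(1-\tfrac1K\big)P_2\xi+\tfrac1K\phi(a)\Big).$$

Then $\|\Pi\|\le CK$. Its Lipschitz constant is at most the norm of $\left(\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right)$, which is below $5/3$.

The second block of $y-\Pi(y)$ is $(1-\frac1K)(\xi-P_2\xi)+\frac1K(\xi-\phi(a))$. Since $\phi(a)$ lies in the ball, $\langle\xi-P_2\xi,\xi-\phi(a)\rangle\ge0$. This block therefore has norm at least $\|\xi-\phi(a)\|/K$, and the hypothesis gives $\|\xi-\phi(a)\|\le1$. Finally, $\pm(a-P_1a)_j>0$ means $\pm a_j>b/K$. Hence $y\in Z_j^\pm$, which proves (6). ∎

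The next lemma gives a smooth cost that makes an agent track $\Pi$, although $\Pi$ is only Lipschitz.

**Lemma 6.** *Let $\Pi$ be $\frac53$-Lipschitz, let $\lambda\in(0,1]$, and write $\eta=w-\Pi(y)$. There is a function $h(w,y)$ with a $C$-Lipschitz gradient such that*

$$\|\nabla_wh\|\le\lambda,\qquad\|\nabla_yh\|\le\tfrac53\lambda,\qquad\big|h-\lambda\|\eta\|\big|\le4\lambda^2,$$

*and $\langle\nabla_wh,\eta/\|\eta\|\rangle\ge0.9\lambda$ whenever $\|\eta\|\ge100\lambda$.*

*Proof.* First let $\lambda=1$, and take $h=\mathsf R\varphi$ with $\varphi=\|w-\Pi(y)\|$. This $\varphi$ is $2$-Lipschitz, so F4 gives every claim except the last. Within distance $12$ of a point with $\|\eta\|\ge100$, the residual $\eta'$ differs from $\eta$ by at most $24$. The cosine of their angle therefore exceeds $0.9$. By convexity of the norm,

$$\big\|\eta'+s\,\eta/\|\eta\|\big\|\ge\|\eta'\|+0.9s\qquad\text{for }s\ge0.$$

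F4 transfers this inequality to $h$. For general $\lambda$, construct $h_1$ in this way for the map $\Pi(\lambda\,\cdot)/\lambda$, and set $h=\lambda^2h_1(w/\lambda,y/\lambda)$. ∎

For $k=1$, we use the explicit function $h=\lambda\sqrt{\lambda^2+\eta^2}$, which has the same properties.

### C.3 The Hard Instance

Fix a track, an integer $k\in[n]$, and $W$ with $k^{1/4}\le W\le n$. Put $\lambda=\kappa/W$. Split the agents into nonempty groups $I_1,\dots,I_k$. Let $\vartheta_j=0$ if $|I_j|$ is odd and $\vartheta_j=1/|I_j|$ if it is even. Define the offsets $o_j^\pm=W(\vartheta_j\pm1)\mathbf e_j$, where $\mathbf e_j$ is the $j$th basis vector of $\mathbb R^{p'}$.

Agent $i\in I_j$ controls $x_i=(z_i,w_i)\in\mathbb R^{2m+1}\times\mathbb R^{p'}$ and has

$$g_i=\frac\mu2\|y-w_i\|^2,\qquad f_i=\Phi+\frac{1+A}2\,h^++\frac{1-A}2\,h^-. \tag{8}$$

Here $\Phi$ and $A$ are evaluated at $(z_i,t_j(y))$, and $h^\pm=h(w_i-o_j^\pm,y)$. Thus $y^*=\frac1n\sum_iw_i$. If $d$ or $p$ is larger than needed, the extra coordinates of $x_i$ are unused, and those of $y$ enter only through $\frac\mu2\|\cdot\|^2$ in $g_i$.

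**Checking the assumptions.** Write $f_i=\Phi+\frac12(h^++h^-)+AE$, where $E=\frac12(h^+-h^-)$. Then $|E|\le\lambda W=\kappa$. By Lemmas 4–6, $f_i$ and $\nabla f_i$ are Lipschitz with universal constants. Also $f_i\ge-C$, and

$$f_i(0,y)\le C+\lambda(\|\Pi(y)\|+2W)\le C,$$

because $k^{1/4}\le W$. Multiplying $f_i$ by a small constant therefore ensures A1 and A4. This only changes $c$ in the conclusions, so we omit the factor. The oracle is exact.

At $y=y^*$, the gradients are

$$\nabla_{z_i}F_i=\nabla_z\Phi+E\,\nabla_zA, \tag{9a}$$

$$\nabla_{w_i}F_i=\sum_\pm\frac{1\pm A}2\Big(\nabla_wh^\pm+\frac1n\nabla_yh^\pm\Big)+\beta_i, \tag{9b}$$

where $\beta_i=\frac1n(\partial_t\Phi+E\,\partial_tA)\nabla t_j$ satisfies $\|\beta_i\|\le2C_0\kappa^2/n\le0.002\lambda$.

**Lemma 7.** *If all vertices of the track have norm at most $R$, then (8) has an exact KKT point with $\max_i\|x_i\|\le C(R+W)$.*

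*Proof.* On $\|z_i-z_0\|=2R+5$, (9a) points outward by Lemma 4(c). Choose $1\le M\le CW$ with $\|\Pi(y)+o_j^\pm\|\le M$ for all $y$ and $j$. On $\|w_i\|=200M$, both residuals $w_i-o_j^\pm-\Pi(y)$ have norm at least $100\lambda$, and their directions are within $0.01$ of $w_i/\|w_i\|$. By Lemma 6 and $n\ge2$, the outward component of (9b) is at least $(0.89-\frac56-0.002)\lambda>0$. Apply F2. ∎

**Lemma 8.** *Suppose that one of the following holds:*

*(i) $W=(n/\sqrt k)^{1/2}$ and $\max_i\gamma_i^2\le\kappa^4\sqrt k/n$;*

*(ii) $k=1$, $W=n^{1/4}$ and $\frac1n\sum_i\gamma_i^2\le\kappa^4n^{-3/2}$.*

*Then an end of the track lies within distance $2$ of $u_i^1$ for some $i$.*

*Proof.* Assume otherwise. In both cases $\gamma_i\le\kappa\lambda$ for all $i$. By (9a), $\|\nabla_z\Phi\|\le\kappa\lambda+\kappa C_0<1/200$ at every agent. Lemma 4(d) then shows that each agent's value $A_i$ of $A$ is $\pm1$. For $i\in I_j$, define

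$$\eta_i=w_i-W(\vartheta_j+A_i)\mathbf e_j-\Pi(y),\qquad y=y^*(\mathbf x).$$

**The residuals are small.** Consider case (i). If $\|\eta_i\|\ge100\lambda$, the component of (9b) along $\eta_i$ is at least $(0.9-\frac56-0.002)\lambda>\kappa\lambda$, which is impossible. Therefore

$$\Big\|\sum_i\eta_i\Big\|\le100n\lambda\le\frac n{10W}=\frac{W\sqrt k}{10}. \tag{10}$$

In case (ii), (9b) equals $(1-\Pi'(y)/n)\,\lambda\eta_i/\sqrt{\lambda^2+\eta_i^2}+\beta_i$. Hence

$$\frac{\lambda|\eta_i|}{\sqrt{\lambda^2+\eta_i^2}}\le2(\gamma_i+|\beta_i|)\le0.006\lambda .$$

This gives $|\eta_i|\le\lambda$, and then $|\eta_i|\le3(\gamma_i+|\beta_i|)$. By Cauchy–Schwarz, $\sum_i\gamma_i\le\kappa^2W$, so $\sum_i|\eta_i|\le3\kappa^2W+6C_0\kappa^2<W$.

In both cases, $\|\sum_i\eta_i\|<W\sqrt k$.

**Parity prevents cancellation.** Since $\sum_iw_i=ny$,

$$\sum_i\eta_i=n\big(y-\Pi(y)\big)-W\sum_{j=1}^kM_j\mathbf e_j,\qquad M_j\triangleq\sum_{i\in I_j}(\vartheta_j+A_i). \tag{11}$$

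Each $M_j$ is an odd integer. If $k\ge2$, then (10) and (11) show that the last $p'-k$ coordinates of $y-\Pi(y)$ have norm at most $1/(10W)\le k^{-1/4}$. If $k=1$, there are no such coordinates. Thus (6) applies. For each $j\le k$, Lemma 4(b) leaves three possibilities.

- If $(y-\Pi(y))_j=0$, coordinate $j$ of (11) has magnitude $W|M_j|\ge W$.
- If $(y-\Pi(y))_j>0$, then $A_i=-1$ throughout $I_j$. So $M_j\le-1$, and that coordinate is at least $W$.
- If $(y-\Pi(y))_j<0$, then $A_i=1$ throughout $I_j$. So $M_j\ge1$, and that coordinate is at most $-W$.

Hence $\|\sum_i\eta_i\|\ge W\sqrt k$, a contradiction. ∎

### C.4 Proof of Theorem 2

Take $k=\max\{1,\lfloor q/5\rfloor\}$ and $W=(n/\sqrt k)^{1/2}$. Then $p'\le q$, $k\ge q/10$ and $k^{1/4}\le W\le\min\{n,2\epsilon_\star^{-1/2}\}$. By Lemma 8(i), every $c\epsilon_\star$-KKT point has some $u_i^1$ within distance $2$ of an end.

**Part (a).** Use the infinite track $0\to5\to10\to\cdots$ in $\mathbb R$. It has no end, and $x_i$ has $3+p'\le d$ coordinates.

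**Part (b).** Let $V\ni0$ be a maximal $5$-separated subset of the ball of radius $10\epsilon_\star^{-1/2}$ in $\mathbb R^r$. Comparing volumes gives $|V|\ge2^r\epsilon_\star^{-r/2}$. Consider the directed path that starts at $0$ and visits the other points of $V$ in uniformly random order. Replace each edge $(v,v')$ by the polygonal line

$$(v,v,0)\to(v,v',0)\to(v,v',5)\to(v',v',5)\to(v',v',0)$$

in $\mathbb R^{2r+1}$, and cut each segment into equal pieces of length in $[5,10)$.

At height $0$, the first block identifies the segment containing a vertex. At height $5$, the second block does. The vertices are therefore $5$-separated and form a track. Its only end is $(v^*,v^*,0)$, where $v^*$ is the last point of the path. The instance uses $4r+3+p'\le d$ coordinates, and Lemma 7 supplies the exact KKT point.

For a point of $\mathbb R^{2r+1}$, define its *label* as the element of $V$ nearest to its first block if its height is below $5/2$, and nearest to its second block otherwise. Break ties by a fixed rule. The track vertices within distance $2$ of the point, and their incident edges, are determined by the predecessor and successor of its label.

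By Lemma 4(c), each oracle call can thus be simulated with two such neighbor queries. At termination, also query the labels of $u_1^1,\dots,u_n^1$. A successful algorithm then queries $v^*$. Since $n\le\epsilon_\star^{-2}$ and $r\ge5$, the total number of neighbor queries is

$$J\le2\epsilon_\star^{-r/2}+n\le3\epsilon_\star^{-r/2}\le|V|/6 .$$

After $j<J$ queries that miss $v^*$, the revealed edges divide $V$ into at least $|V|-2j$ path segments. Conditionally on the answers, the segments not containing $0$ appear in uniformly random order. The next query therefore hits $v^*$ with probability at most

$$\frac1{|V|-2j-1}\le\frac3{2|V|}.$$

Summing over the $J$ queries bounds the success probability by $1/4$. ∎

## D Proof of Corollary 1

### D.1 Lower Bounds

Give each agent an independent function $f_i(x,y)=\varphi_i(x)$ from F5, and let $g_i=\frac\mu2y^2$. The other agents' calls carry no information about $\varphi_i$. Hence $\mathbb E\gamma_i^2\ge c/\sqrt T$ for every $i$, which bounds both risks.

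For the remaining terms, take $d$ so large that $\epsilon_\star^{-r/2}\ge nT$. Theorem 2(b) gives $\mathcal E_{\max}\ge c/n$. The same argument with $W=n^{1/4}$ and Lemma 8(ii) gives $\mathcal E_{\rm avg}\ge cn^{-3/2}$. In each case, the larger of the two lower bounds is at least half their sum.

### D.2 Upper Bounds

By A1 and A4, $\|\nabla_xf_i(0,y)\|\le\sqrt{2L\Delta}$, so $\gamma_i\le C(1+\|x_i\|)$. If the claimed bound is at least a constant, output $0$. Otherwise, the cap on descent steps ensures $\gamma_i\le C/\delta$ even when an estimate fails. With $\zeta=\delta^4$, failures therefore contribute $\mathcal O(\delta^2)$ to either risk.

**Worst agent.** Apply Theorem 1 with $\epsilon=C(\log(nT)/\sqrt T+1/n)$. For $C$ large, it uses at most $T$ calls per agent.

**Average agent.** Take $\delta^2=C(\log(nT)/\sqrt T+n^{-3/2})$, and run the bisection to obtain $y^0,y^1$. Replace the rounding step as follows.

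Each agent forms a walk from $x_i(y^0)$ to $x_i(y^1)$ by reversing its descent for $y^0$ and then following its descent for $y^1$. At every point of the walk, it estimates $\partial_yg_i$ at the corresponding $y^\ell$ to accuracy $\delta$, reusing its reports at the two endpoints. This changes the sample cost by a constant factor. Each estimate is within $(1+L)\delta$ of $\partial_yg_i(\cdot,y^0)$.

Move the agents along their walks, one agent at a time. The average estimate passes from $\hat G(y^0)\le0$ to $\hat G(y^1)\ge0$ in increments of at most $C\delta$. At some intermediate profile, therefore, $|G(\mathbf x,y^0)|\le C\delta$, and all agents except possibly one, say $j$, are at endpoints of their walks.

Agent $j$ lies on its descent path for some $y^\ell$, so $f_j(x_j,y^\ell)\le f_j(0,y^\ell)$. Let it descend from there with the larger tolerance $\sqrt n\,\delta$. By Lemma 2, it moves at most $\Delta/(\sqrt n\,\delta)$. Since $\delta^2\ge n^{-3/2}$, the final profile satisfies

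$$|G(\mathbf x,y^0)|\le C\delta+\frac{L\Delta}{n^{3/2}\delta}\le C\delta .$$

Lemma 1 now gives $\gamma_j\le C\sqrt n\,\delta$, and $\gamma_i\le C\delta$ for $i\ne j$. Hence $\frac1n\sum_i\gamma_i^2\le C\delta^2$. ∎
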